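\documentclass[a4paper]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\iprod}[1]{\langle#1\rangle}
\newcommand{\tv}[1]{\|#1\|_{TV}}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Width--Norm Trade-offs in Kernel Quadrature\\
for Infinitely Wide Models with Vector Outputs}
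\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infinitely wide model with $D$ outputs integrates a feature map against a
vector-valued measure. Kernel quadrature replaces the measure by $p$ nodes that
all outputs share. Sonoda's general kernel quadrature theorem states Barron's
rate $p^{-1/2}$ when the norm may not increase, and faster rates when some slack
is allowed. We determine the optimal error as a joint function of $p$, of
$D\le\infty$, and of the relative slack $\delta\in[0,1]$ in total variation.
The upper and lower bounds match, up to absolute constants in the values and the
indices, for every prescribed decay of the Kolmogorov widths of the features.
For widths $r^{-a}$ the optimal error is of order
$p^{-1/2-a}\min\{D,1/\delta,p^{(2a+1)/(4a+3)}\}^a$, and for widths $e^{-r}$ it is
$\exp(-\Theta(\max\{p/D,\delta p,\sqrt p\}))$. Thus Barron's rate is beaten even
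with no slack and infinitely many outputs, but in general the scalar rate is not
attained. For Sobolev kernels, and for ReLU networks with a bounded input density
on the sphere, we show that the scalar rate is attained with no slack. We also
derive an estimation bound that is uniform in $D$.
\end{abstract}

\section{Introduction}

We study how many nodes are needed to approximate an infinitely wide model
$S[\mu](x)=\int\varphi(x;v)\,\dd\mu(v)$ by a finite model
$\sum_{j=1}^p w_j\varphi(x;v_j)$. The parameter distribution $\mu$ and the weights
$w_j$ take values in a Hilbert space of dimension $D$. Large $D$ arises in
multi-task learning, in operator learning, and in the hidden layers of a wide deep
network.

The norm of the finite model matters as well as its width. For a ReLU network,
the total variation $\sum_j|w_j|$ is the weight decay cost after optimal rescaling
of the neurons. It also bounds the Lipschitz constant of a layer. If each of $L$
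layers is allowed to increase its norm by a factor $1+\delta$, the product of the
norms increases by $(1+\delta)^L$. So small slack $\delta$, including $\delta=0$,
is of particular interest.

\citet{Sonoda} introduced general kernel quadrature (GKQ) for signed, complex and
vector-valued distributions. The approximation theorem of that paper (Theorem~3.2)
states an error $O(p^{-1/2})$ without slack, and errors $O(1/(\delta p))$ and
$O(e^{-c\delta^2p})$ with relative slack $\delta$. There $p$ counts the iterations
of a conditional gradient method on a Hilbert ball. As we explain in
\S~\ref{sec:review}, these rates cannot hold for all kernels if $p$ counts nodes.
We therefore count nodes and measure the slack in total variation.

Our answer depends on $D$ and $\delta$ only through $\kappa=\min\{D,1/\delta\}$.
If the features have Kolmogorov widths at most $\omega(r)$, the optimal worst-case
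error is
\[
 \max_{1\le k\le\kappa}\ \min\Big\{\frac{\omega(k)}{k^{3/2}},\
 \frac{\omega(p/k)}{p^{1/2}}\Big\},
\]
up to absolute constants in front and inside $\omega$. The second term is the rate
obtained by treating $k$ outputs separately, with $p/k$ nodes each. The first term
limits how many outputs can matter. It appears because, when the norm constraint
binds strongly, the directions $w_j/|w_j|$ lie close to a low-dimensional subspace.

\paragraph{Contributions.}
We give (1) matching upper and lower bounds for all $p$, $D$, $\delta$ and $\omega$
(Theorem~\ref{thm:main}); (2) a construction attaining them that uses only sampling
and local minimization over the weights; (3) the optimal Sobolev rate with no slack,
for every $D$ (Theorem~\ref{thm:sobolev}); and (4) a resulting estimation bound
(Theorem~\ref{thm:est}).

\paragraph{Related Works.}
For scalar outputs, improvements on the rate of \citet{Barron} are well developed.
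Greedy methods attain rates given by entropy numbers \citep{SX22,KS}. Sharp rates
with bounded weights are known for ReLU$^k$ networks \citep{SX24,Siegel}, and there
are spectral bounds for positive quadrature \citep{HOL,Hayakawa}. Applied to each
output separately, such results multiply the width by $D$ and can multiply the
norm by $\sqrt D$. The entropy numbers of the vector-valued dictionary do not start
to decay before $p$ is of order $D$.

For vector outputs, \citet{Korolev} and \citet{Shenouda} prove Monte Carlo rates.
The quadrature of \citet{BachKQ} works for all square-integrable densities at once,
so it gives fast rates uniformly in $D$. It costs logarithmic oversampling and a
constant factor in the norm; see \citet{DKU} for the removal of the logarithm in
the dual sampling problem. For features of finite rank $r$, \citet{Shenouda} show
that $r\min\{D,r\}$ nodes suffice with no slack. That problem is closely related to
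A-optimal design \citep{SP}, where $O(r/\delta)$ points are known to give a
$(1+\delta)$-approximation \citep{AB,NST}. Thus the orders for bounded $\kappa$ and
for finite rank are essentially known, and they are boundary cases of our theorem.
To our knowledge, the trade-off for infinite rank, the zero-slack exponent and its
optimality, and Theorem~\ref{thm:sobolev} for unbounded $D$ are new.

The proof combines several existing ideas. Concave penalties force local minimizers
to be sparse \citep{CXY,PP}. Repeated reduction of the support by moving its
lightest atoms is used by \citet{Siegel}. Finding a direction of small curvature by
a trace bound on a subspace is familiar from discrepancy minimization \citep{PV}.
The additional step here is to let the directions of the weights rotate, and to
bound the cost of the rotation through the first-order optimality condition.

\paragraph{Notation.}
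Hilbert spaces are real and separable. We write $P_E$ for the orthogonal projection
onto $E$, $P_E^\perp=I-P_E$, and $t_+=\max\{t,0\}$. The Dirac measure at $v$ is
$\delta_v$, while $\delta$ without a subscript is the slack. The relations
$\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

\section{Setup}

\paragraph{Learning model.}
Let $\V$ be a measurable parameter space, and let $(\Y,|\cdot|)$ be a Hilbert space
of dimension $D\in\{1,2,\dots,\infty\}$. A parameter distribution is a $\Y$-valued
measure $\mu$ on $\V$ with $\tv\mu:=|\mu|(\V)<\infty$. It can be written as
$\dd\mu=u\,\dd|\mu|$ with $|u|=1$. Signed and complex distributions correspond to
$D=1$ and $D=2$. A $p$-node distribution has the form
$\nu=\sum_{j=1}^pw_j\delta_{v_j}$, where zero weights are allowed.

Let $K$ be a bounded measurable positive definite kernel on $\V$ with reproducing
kernel Hilbert space $\HH$, and put $\Phi_v:=K(\cdot,v)$. The kernel mean embedding is
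\[
 K[\mu]:=\int_\V\Phi_v\otimes u(v)\,\dd|\mu|(v)\in\HH\otimes\Y .
\]
We view elements of $\HH\otimes\Y$ as Hilbert--Schmidt operators from $\HH$ to $\Y$,
so that $(h\otimes y)g=\iprod{h,g}y$. The maximum mean discrepancy is
$\|K[\mu]-K[\nu]\|$. For the \emph{unitary kernel}
$K(v,v')=\iprod{\varphi(\cdot;v),\varphi(\cdot;v')}_{L^2(\PP)}$ of \citet{Sonoda},
it equals $\|S[\mu]-S[\nu]\|_{L^2(\PP;\Y)}$.

\paragraph{Approximation problem.}
For $p\in\NN$ and $\delta\in[0,1]$, we consider
\[
 \err_p(K,D,\delta):=\sup_{\tv\mu=1}\
 \inf\big\{\|K[\mu]-K[\nu]\|:\ \nu\text{ has $p$ nodes},\ \tv\nu\le1+\delta\big\}.
\]
Other values of $\tv\mu$ are covered by scaling.

\paragraph{Auxiliary widths.}
The Kolmogorov widths of the features are
\[
 d_r:=\inf_{\dim E\le r}\ \sup_{v\in\V}\dist(\Phi_v,E),\qquad r=0,1,2,\dots,
\]
where $E$ ranges over subspaces of $\HH$. We assume $d_0>0$. A \emph{profile} is a
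nonincreasing sequence $\omega(0)\ge\omega(1)\ge\dots\ge0$ with $\omega(0)>0$. We
extend it by $\omega(t):=\omega(\lfloor t\rfloor)$.

\section{General Kernel Quadrature with Vector Weights}

\subsection{Quick Review of the Existing Rates}\label{sec:review}

Let $\tv\mu=1$, draw $v_1,\dots,v_N$ independently from $|\mu|$, and put
$\nu=N^{-1}\sum_ju(v_j)\delta_{v_j}$. Then
\begin{equation}\label{eq:mc}
 \tv\nu\le1,\qquad \EE\|K[\mu]-K[\nu]\|^2\le d_0^2/N .
\end{equation}
This is Barron's rate, and it needs no slack.

The faster rates of \citet[Theorem~3.2]{Sonoda} come from the conditional gradient
method on a ball $\{\|K[\nu]\|\le\lambda\}$ with the target in its interior. The
linear subproblem on this ball is solved by a multiple of the residual, which in
general is not a single node. In fact $\|K[\mu]\|$ alone gives no decay in the number
of nodes. For the identity kernel on $\NN$ and $\mu=\sum_{j\le2p}\delta_j$, every
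$p$-node rule has error at least $\|K[\mu]\|/\sqrt2$. If the subproblem is restricted
to single nodes, the feasible set becomes a total variation ball. For a continuous
kernel of infinite rank on a compact space, its image has empty interior. This is
the obstruction identified by \citet{BLO}.

\subsection{Kernel Quadrature by Concave Halving}\label{sec:halving}

We start from \eqref{eq:mc} with $N=2^Lp$ and halve the number of nodes $L$ times.
One step has parameters $\varepsilon,\Gamma>0$ and proceeds as follows.
\begin{enumerate}
\item[(1)] Rescale the current distribution $\sum_{j=1}^Nw_j^0\delta_{v_j}$ so that
$\sum_j|w_j^0|=1$. (If it is zero, stop.) Put $\Phi_j:=\Phi_{v_j}$,
$\Y_0:=\operatorname{span}\{w_j^0\}$ and $\tau:=\varepsilon^2/(4\sqrt N)$.
\item[(2)] Take any local minimizer $w\in\Y_0^N$ with $J(w)\le J(w^0)$ of
\begin{equation}\label{eq:J}
 J(w):=\frac12\Big\|\sum_j\Phi_j\otimes(w_j^0-w_j)\Big\|^2
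 +2\tau\sum_j\sqrt{|w_j|}+\Gamma\Big(\sum_j|w_j|-1\Big)_+ .
\end{equation}
\item[(3)] Discard the nodes with $w_j=0$, and undo the rescaling.
\end{enumerate}
Such a $w$ exists, because $J$ is continuous and coercive on a finite-dimensional
space. With the parameters of Lemma~\ref{lem:halving}, \emph{every} such $w$ has at
most $N/2$ nonzero weights. This yields three bounds.

\begin{prop}\label{prop:three}
Let $p,m,k\ge1$ be integers.
\begin{enumerate}
\item[(a)] If $p\ge72Dm$, then $\err_p(K,D,0)\le100\,d_m/\sqrt p$.
\item[(b)] If $0<\delta\le1$ and $p\ge800m/\delta$, then
$\err_p(K,D,\delta)\le200\,d_m/\sqrt p$ for every $D$.
\item[(c)] If $p\ge72km$, then
$\err_p(K,D,0)\le100\,d_m/\sqrt p+800\,m\,d_k/(p\sqrt k)$ for every $D$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:three}.

\subsection{Sharp Approximation Rates}

For a profile $\omega$, $c>0$ and $\kappa\in[1,\infty]$, define
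\[
 \Psi_c(p,\kappa):=\max_{k\in\NN,\ 1\le k\le\kappa}\
 \min\Big\{\frac{\omega(ck)}{k^{3/2}},\ \frac{\omega(cp/k)}{p^{1/2}}\Big\}.
\]
A term with $k>p$ is at most $\omega(cp)p^{-3/2}$, which is the term with $k=p$.
So the maximum is attained at some $k\le p$.

\begin{thm}[Optimal approximation rates of GKQ]\label{thm:main}
Let $\omega$ be a profile, and write $\kappa:=\min\{D,1/\delta\}$ with $1/0=\infty$.
\begin{enumerate}
\item[(i)] Every kernel with $d_r\le\omega(r)$ for all $r$ satisfies
\[
 \err_p(K,D,\delta)\le200\,\Psi_{1/1600}(p,\kappa)
 \qquad\text{for all }p\in\NN,\ D\le\infty,\ \delta\in[0,1].
\]
\item[(ii)] There is one kernel on $\V=\NN^2$ with $d_r\le\omega(r)$ for all $r$
such that
\[
 \err_p(K,D,\delta)\ge\tfrac1{200}\,\Psi_{1600}(p,\kappa)
 \qquad\text{for all }p\in\NN,\ D\le\infty,\ \delta\in[0,1].
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}. The lower bound applies to all choices of
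nodes and weights, however they are computed. We spell out three cases, writing
$\err_p$ for the supremum over kernels with the given profile.

\paragraph{Polynomial widths.}
Let $\omega(r)=(1+r)^{-a}$ with $a>0$. The two terms in $\Psi$ cross at
$k\asymp p^{(2a+1)/(4a+3)}$. Hence, with constants depending only on $a$,
\[
 \err_p\asymp p^{-\frac12-a}\,
 \min\Big\{D,\ \frac1\delta,\ p^{\frac{2a+1}{4a+3}}\Big\}^{a},
 \qquad\text{and}\qquad
 \err_p\asymp p^{-\frac{(2a+1)(2a+3)}{2(4a+3)}}\quad\text{if }D=\infty,\ \delta=0 .
\]
The last exponent lies strictly between Barron's exponent $1/2$ and the scalar
exponent $1/2+a$.

\paragraph{Exponential widths.}
Let $\omega(r)=e^{-r}$. For large $p$, uniformly in $D$ and $\delta$,
\[
 \log(1/\err_p)\asymp\max\{p/D,\ \delta p,\ \sqrt p\}.
\]
In this class the exponential rate proposed by \citet{Sonoda} does hold for $p$-node
models. The exponent $\delta^2p$ improves to $\delta p$, and the zero-slack rate
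$p^{-1/2}$ improves to $e^{-c\sqrt p}$. The combined exponent is of optimal order.

\paragraph{Finite rank.}
Let $\omega$ be the indicator of $[0,r)$ with $r$ large. The least $p$ with
$\err_p=0$ is of order $r\min\{D,1/\delta,r\}$.

\section{Sobolev and Unitary Kernel Quadrature}

Theorem~\ref{thm:main} is optimal among bounds that use only the widths. Sobolev
kernels have additional local structure, which removes the loss caused by $\kappa$.

\begin{thm}\label{thm:sobolev}
Let $\V=[0,1]^d$ and $s>d/2$. Suppose that every $h\in\HH$ is continuous and satisfies
$\|h\|_{H^s(\V)}\le B\|h\|_\HH$. Then
\[
 \err_p(K,D,0)\le C_{s,d}\,B\,p^{-s/d}\qquad\text{for all }p\in\NN,\ D\le\infty .
\]
\end{thm}

The proof is in Appendix~\ref{app:sobolev}. For $\HH=H^s$, this order is optimal even
for the scalar Lebesgue measure and unrestricted weights \citep{Novak}.

\begin{cor}
Let $\varphi(x;v)=(v\cdot x)_+$ with $x,v\in\Sph^d$, and let $\PP$ have a density at
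most $M$ with respect to the uniform distribution. For every $\Y$-valued $\mu$ and
every $p$, there is a $p$-node $\nu$ with $\tv\nu\le\tv\mu$ and
\[
 \|S[\mu]-S[\nu]\|_{L^2(\PP;\Y)}\le C_d\sqrt M\,\tv\mu\;p^{-\frac12-\frac3{2d}} .
\]
\end{cor}
\begin{proof}
The integral operator with kernel $(v\cdot x)_+$ multiplies spherical harmonics of
degree $l$ by $O_d((1+l)^{-(d+3)/2})$ \citep[Appendix~D]{BachNN}. So the space $\HH$
of the unitary kernel, which consists of the functions
$\int g(x)\varphi(x;\cdot)\,\dd\PP(x)$ with $g\in L^2(\PP)$, embeds in
$H^{(d+3)/2}(\Sph^d)$ with norm $O_d(\sqrt M)$. Partition the sphere into $O_d(1)$
Borel sets, each inside a smooth cubical chart. Apply Theorem~\ref{thm:sobolev} to
each restriction of $\mu$, dividing the nodes equally. If $p$ is smaller than the
number of charts, take $\nu=0$.
\end{proof}

Thus a multi-output ReLU network can be narrowed at the scalar rate of \citet{SX24}
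with no increase in its weight decay cost, whatever the number of outputs.

\section{Convergence Analysis}

Suppose that $y_i=S[\mu^o](x_i)+\xi_i$ for $i=1,\dots,n$, where $\tv{\mu^o}\le\lambda$.
The $x_i\sim\PP$ are i.i.d. The $\xi_i$ are i.i.d.\ centered Gaussian vectors in $\Y$,
independent of the inputs, with $\EE|\xi_i|^2\le\sigma^2$. Let $\PP_n$ be the empirical
input distribution and $\|\cdot\|_n$ the empirical $L^2$ norm. We assume that
\begin{enumerate}
\item[(1)] $\V$ lies in a ball of radius $r_\V$ in $\RR^d$, $|\varphi|\le1$, and
$\varphi$ is $L_\varphi$-Lipschitz in $v$;
\item[(2)] for every probability measure $\QQ$ on the input space, the widths of
$\{\varphi(\cdot;v)\}$ in $L^2(\QQ)$ are at most $\omega$.
\end{enumerate}
Under the hypothesis $\|S[\mu]\|_\infty\le C\|K[\mu]\|$ of
\citet[Theorem~5.1]{Sonoda}, (2) holds with $\omega(r)=Cd_r$.

Let $\widehat\mu$ minimize the mean squared residual over $\tv\mu\le\lambda$ to within
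$\lambda^2/n$. This is a convex problem. Write $\Psi:=\Psi_{1/1600}(p,\kappa)$.
Theorem~\ref{thm:main}, applied to the unitary kernel of $\PP_n$, gives a $p$-node
$\widehat\nu$ with
\begin{equation}\label{eq:nuhat}
 \tv{\widehat\nu}\le(1+\delta)\lambda,\qquad
 \|S[\widehat\nu]-S[\widehat\mu]\|_n\le\lambda(200\Psi+n^{-1/2}).
\end{equation}

\begin{thm}\label{thm:est}
Put $\ell:=d\log(3n(1+L_\varphi r_\V))$. For each integer $m\ge1$, with probability
at least $1-2/n$,
\[
 \|S[\widehat\nu]-S[\mu^o]\|_{L^2(\PP;\Y)}^2\lesssim
 \lambda^2\Psi^2+\lambda^2\frac{\omega(m)^2}{m}+(\lambda^2+\sigma^2)\frac{m\ell}{n}.
\]
\end{thm}

The proof is in Appendix~\ref{app:est}. In Theorem~5.1 of \citet{Sonoda}, the output
is scalar, the estimation term grows with $p$, and the proof assumes an empirical
minimality condition for the $p$-node model. Here $D$ is arbitrary, $m$ is chosen
independently of $p$, and only the convex risk minimization is needed. For
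$\omega(r)=e^{-r}$, the risk is $\widetilde O(1/n)$ once $p$ is a large multiple of
$\log n\cdot\min\{D,1/\delta,\log n\}$.

\section{Conclusion}

We determined the optimal relation between width, norm and error in kernel quadrature
for Hilbert-valued distributions, given the Kolmogorov widths of the features. In the
worst case, a slack $\delta$ has the same effect as reducing the output dimension to
$1/\delta$. With neither a slack nor a bound on the dimension, a distinct intermediate
rate appears. We have not bounded the time needed to find local minimizers of
\eqref{eq:J}, and the argument does not cover non-Hilbert output norms.

\appendix

\section{Proof of Proposition~\ref{prop:three}}\label{app:three}

Fix a local minimizer $w\neq0$ as in \S~\ref{sec:halving}. Put
\[
 R:=\sum_j\Phi_j\otimes(w_j^0-w_j),\qquad \rho_j:=|w_j|,\qquad \Lambda:=\sum_j\rho_j .
\]
Call $j$ \emph{active} if $\rho_j>0$, and in that case put $u_j:=w_j/\rho_j$. Call $j$
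\emph{light} if $0<\rho_j\le8/N$. By Cauchy--Schwarz,
$J(w^0)\le2\tau\sqrt N=\varepsilon^2/2$. Therefore
\begin{equation}\label{eq:descent}
 \|R\|\le\varepsilon,\qquad \Lambda\le1+\varepsilon^2/(2\Gamma).
\end{equation}
These bounds also hold if $w=0$, and in that case the halving step needs no further
argument.

\subsection{Optimality Conditions}

\begin{lem}\label{lem:kkt}
There is $\gamma\in[0,\Gamma]$ such that
\begin{equation}\label{eq:first}
 R\Phi_j=(\gamma+\tau\rho_j^{-1/2})\,u_j\qquad\text{for every active }j.
\end{equation}
For vectors $h_j\in\Y_0$, indexed by the active $j$, with $\sum_j\iprod{h_j,u_j}=0$,
\begin{equation}\label{eq:second}
 \frac\tau2\sum_j\frac{\iprod{h_j,u_j}^2}{\rho_j^{3/2}}\le
 \Big\|\sum_j\Phi_j\otimes h_j\Big\|^2
 +\sum_j\frac{\gamma+\tau\rho_j^{-1/2}}{\rho_j}\,\big|h_j-\iprod{h_j,u_j}u_j\big|^2 .
\end{equation}
If $\Gamma>\varepsilon d_0$, then $\Lambda\le1$.
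\end{lem}
\begin{proof}
Keep the inactive weights at zero. The sum $F$ of the first two terms of $J$ is then
smooth near $w$. It has a local minimum at $w$ on the level set
$\{w':\sum_j|w'_j|=\Lambda\}$, since the third term is constant there. The constraint
has nonzero gradient $(u_j)_j$. So there is a multiplier $\gamma\in\RR$ such that
$F(w')+\gamma\sum_j|w'_j|$ has zero gradient at $w$ and a nonnegative Hessian on the
tangent space. The first statement is \eqref{eq:first}. The Hessian of a radial
function $g(|\cdot|)$ at $\rho u$, with $|u|=1$, is
\[
 h\longmapsto g''(\rho)\iprod{h,u}^2+\rho^{-1}g'(\rho)\,|h-\iprod{h,u}u|^2 .
\]
With $g(\rho)=\gamma\rho+2\tau\sqrt\rho$, the second statement is \eqref{eq:second}.

The derivative of $t\mapsto F((1+t)w)$ at $0$ is $-\gamma\Lambda$. The two one-sided
derivatives of $J((1+t)w)$ therefore give
$\Gamma\mathbf 1_{\Lambda>1}\le\gamma\le\Gamma\mathbf 1_{\Lambda\ge1}$. In particular
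$\gamma\in[0,\Gamma]$. If $\Lambda>1$, then
$\Gamma=\gamma\le|R\Phi_j|\le\varepsilon d_0$ by \eqref{eq:first} and \eqref{eq:descent}.
\end{proof}

\subsection{The Curvature Estimate}

\begin{lem}\label{lem:curv}
Let $E\subset\HH$ and $Z\subset\Y_0$ be subspaces with $\dim E\le m$ and $\dim Z\le q$.
Let $I$ be a set of light indices with $|I|\ge2(mq+6m+1)$. Suppose that
$\dist(\Phi_j,E)\le\beta$ and $\dist(R\Phi_j,Z)\le\zeta$ for all $j\in I$. Then
\begin{equation}\label{eq:curv}
 \varepsilon^2\le725\,\frac{\beta^2}N+91\,\frac m{|I|}\min\{\Gamma,\zeta\}.
\end{equation}
\end{lem}
\begin{proof}
Put $\bar\rho:=8/N$ and $\theta:=\max_{j\in I}\dist(u_j,Z)\le1$. By \eqref{eq:first},
$\gamma\theta\le\zeta$. Hence
\begin{equation}\label{eq:theta}
 \gamma\theta^2\le\min\{\Gamma,\zeta\}.
\end{equation}

\emph{Test directions.}
Define $T:\RR^I\to\HH$ by $Te_j=\rho_j^{3/4}\Phi_j$. Let $\Pi$ be the orthogonal
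projection of $\RR^I$ onto $(\ker P_ET)^\perp$, and let $\Pi^\perp$ be the
complementary projection. Then $\operatorname{rank}\Pi\le m$ and
$T\Pi^\perp=P_E^\perp T\Pi^\perp$. For $x\in\RR^I$ and $j\in I$, put
\[
 z_j:=\sum_{i\in I}\Pi_{ji}x_iu_i,\qquad h_j:=\rho_j^{3/4}(x_ju_j-z_j),
\]
and put $h_j:=0$ for $j\notin I$. Here $x$ changes the lengths of the weights, and $z$
cancels the effect of this change on $E$:
\begin{equation}\label{eq:cancel}
 \sum_j\Phi_j\otimes h_j=\sum_{i\in I}x_i\,(P_E^\perp T\Pi^\perp e_i)\otimes u_i .
\end{equation}
Let $X\subset\RR^I$ be the subspace on which $\sum_j\iprod{h_j,u_j}=0$ and $P_Zz_j=0$
for all $j$. The vector $(P_Zz_j)_j$ always lies in $\operatorname{ran}\Pi\otimes Z$.
Hence $\dim X\ge|I|-mq-1$.

For $x\in X$, insert $h$ into \eqref{eq:second}. We have
$(x_j-\iprod{z_j,u_j})^2\ge x_j^2/2-|z_j|^2$, and the component of $x_ju_j-z_j$
orthogonal to $u_j$ has norm at most $|z_j|$. Thus
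\begin{equation}\label{eq:onex}
 \frac\tau4|x|^2\le\Big\|\sum_j\Phi_j\otimes h_j\Big\|^2
 +\Big(\gamma\sqrt{\bar\rho}+\frac{3\tau}2\Big)\sum_j|z_j|^2 .
\end{equation}

\emph{Averaging.}
Sum \eqref{eq:onex} over an orthonormal basis of $X$. For any linear map $A$ from
$\RR^I$ to a Hilbert space, the sum of $\|Ax\|^2$ over this basis is at most
$\sum_{i\in I}\|Ae_i\|^2$. By \eqref{eq:cancel}, the first terms on the right sum to
at most
\[
 \|P_E^\perp T\Pi^\perp\|_{HS}^2\le\|P_E^\perp T\|_{HS}^2\le|I|\,\bar\rho^{3/2}\beta^2 .
\]
On $X$ we have $z_j=\sum_i\Pi_{ji}x_iP_Z^\perp u_i$. So the quantities $\sum_j|z_j|^2$
sum to at most $\sum_i|\Pi e_i|^2|P_Z^\perp u_i|^2\le m\theta^2$. Using $\theta\le1$
in the term containing $\tau$, we obtain
\[
 \frac{\tau|I|}8\le\frac\tau4\big(|I|-mq-1-6m\big)
 \le|I|\,\bar\rho^{3/2}\beta^2+\sqrt{\bar\rho}\;m\,\gamma\theta^2 .
\]
Multiply by $32\sqrt N/|I|$ and use \eqref{eq:theta}. Since $32\cdot8^{3/2}<725$ and
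$32\sqrt8<91$, this proves \eqref{eq:curv}.
\end{proof}

\subsection{One Halving Step}

\begin{lem}\label{lem:halving}
Let $m,k\ge1$, $\beta>d_m$ and $\alpha>d_k$. Consider the following choices.
\begin{enumerate}
\item[(a)] $N\ge72Dm$, \ $\varepsilon=40\beta/\sqrt N$, \ $\Gamma=2\varepsilon d_0$.
\item[(b)] $N\ge400m$, \ $\varepsilon=40\beta/\sqrt N$, \ $\Gamma=\varepsilon^2N/(800m)$.
\item[(c)] $N\ge72km$, \ $\varepsilon=40\beta/\sqrt N+800m\alpha/(N\sqrt k)$, \
$\Gamma=2\varepsilon d_0$.
\end{enumerate}
In each case at most $N/2$ indices are active, and $\|R\|\le\varepsilon$. Moreover
$\Lambda\le1$ in (a) and (c), and $\Lambda\le1+400m/N$ in (b).
\end{lem}
\begin{proof}
The bounds on $R$ and $\Lambda$ follow from \eqref{eq:descent} and Lemma~\ref{lem:kkt}.
In particular $\Lambda\le2$, so at most $N/4$ indices have $\rho_j>8/N$. Suppose that
more than $N/2$ indices are active. Then the set $I$ of light indices has $|I|>N/4$.

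Choose $E$ with $\dim E\le m$ and $\sup_v\dist(\Phi_v,E)\le\beta$. In (a), take
$Z=\Y_0$, $q=D$ and $\zeta=0$. In (b), take $Z=\{0\}$, $q=0$ and
$\zeta=\varepsilon d_0$. In (c), choose $E'$ with $\dim E'\le k$ and
$\sup_v\dist(\Phi_v,E')\le\alpha$. Let $R_k$ be the truncation of the singular value
decomposition of $R$ to $k$ terms, so that $\|R-R_k\|_{op}\le\|R\|/\sqrt k$. Take
$Z=R(E')+\operatorname{ran}R_k$ and $q=2k$. Then
\[
 \dist(R\Phi_j,Z)\le|(R-R_k)P_{E'}^\perp\Phi_j|\le\varepsilon\alpha/\sqrt k=:\zeta .
\]
In all three cases $|I|\ge2(mq+6m+1)$, $\beta^2/N\le\varepsilon^2/1600$, and
$(m/N)\min\{\Gamma,\zeta\}\le\varepsilon^2/800$. Lemma~\ref{lem:curv} gives
$\varepsilon^2\le(\frac{725}{1600}+\frac{364}{800})\varepsilon^2<\varepsilon^2$,
a contradiction.
\end{proof}

\subsection{Iteration}

Let $\tv\mu=1$. By \eqref{eq:mc}, there is a distribution with $2^Lp$ nodes, norm at
most $1$, and error at most $d_0(2^Lp)^{-1/2}$. Apply the relevant case of
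Lemma~\ref{lem:halving} with $N=2^lp$ for $l=L,\dots,1$. The result has $p$ nodes.

In (a) and (c), the norm never increases. In (b), it is always at most
\[
 \prod_{l\ge1}\Big(1+\frac{400m}{2^lp}\Big)\le e^{400m/p}\le e^{\delta/2}\le1+\delta\le2 .
\]
Each step adds an error of at most $\varepsilon$ times the current norm. Sum these
errors using $40\sum_{l\ge1}2^{-l/2}<100$ and $\sum_{l\ge1}2^{-l}=1$. Letting
$L\to\infty$, $\beta\downarrow d_m$ and $\alpha\downarrow d_k$ proves
Proposition~\ref{prop:three}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Upper Bound}

Put $c:=1/1600$, $m_k:=\lfloor cp/k\rfloor$, $A(k):=\omega(ck)k^{-3/2}$ and
$B(k):=\omega(m_k)p^{-1/2}$. Then $A(1)=\omega(0)\ge B(1)$, and $A(k)<B(k)$ for large
$k$. Whenever $m_k=0$, \eqref{eq:mc} gives $\err_p(K,D,0)\le B(k)$, and we use this
below in place of Proposition~\ref{prop:three}.

Suppose first that $\kappa<\infty$ and $A(k)\ge B(k)$ for $k=\lfloor\kappa\rfloor$.
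Then $\Psi_c(p,\kappa)\ge B(k)$ and $p\ge1600km_k\ge800\kappa m_k$. Apply
Proposition~\ref{prop:three}(a) if $\kappa=D$, and (b) if $\kappa=1/\delta$. Either
gives $\err_p(K,D,\delta)\le200B(k)$.

Otherwise there is $k$ with $k+1\le\kappa$, $A(k)\ge B(k)$ and $A(k+1)<B(k+1)$. Then
$\Psi_c(p,\kappa)\ge\max\{B(k),A(k+1)\}$ and $p\ge800(k+1)m_k$.
Proposition~\ref{prop:three}(c), with $k+1$ in place of $k$, gives
\[
 \err_p(K,D,0)\le100B(k)+d_{k+1}(k+1)^{-3/2}\le100B(k)+A(k+1)\le101\,\Psi_c(p,\kappa).
\]
This proves (i).

\subsection{Lower Bound}

Let $\NN=\{1,2,\dots\}$, and let $e_i,e'_j$ ($i,j\in\NN$) be orthonormal. Consider the
kernel on $\NN^2$ with features
\[
 \Phi_{(i,j)}:=\big(\omega(2i)\,e_i+\omega(2j)\,e'_j\big)/\sqrt2 .
\]
The span of the $e_i$ and $e'_i$ with $i\le\lfloor r/2\rfloor$ shows that
$d_r\le\omega(r)$. (Projecting this subspace onto the closed span of the features does
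not increase the distances.)

\begin{lem}\label{lem:lower}
Let $k\le D$ and $km\ge2p$, and put $\alpha:=\omega(2k)/\sqrt2$ and
$\beta:=\omega(2m)/\sqrt2$. If $k=1$ or $\delta<1/(64k)$, then
\[
 \err_p(K,D,\delta)\ge\min\Big\{\frac\alpha{128\,k^{3/2}},\ \frac\beta{4\sqrt{km}}\Big\}.
\]
\end{lem}
\begin{proof}
We may assume $\alpha,\beta>0$. Let $b_1,\dots,b_k\in\Y$ be orthonormal. Put $b_i:=0$
for $i>k$, $b:=\sum_ib_i$, and
\[
 \mu:=\frac1{km}\sum_{i\le k}\sum_{j\le m}b_i\,\delta_{(i,j)},\qquad \tv\mu=1 .
\]
Let $\nu=\sum_{i,j\in\NN}w_{ij}\delta_{(i,j)}$ have $p$ nodes and $\tv\nu\le1+\delta$,
and put $\eta:=\|K[\mu]-K[\nu]\|$. The row sums $r_i:=\sum_jw_{ij}$ and the column sums
$c_j:=\sum_iw_{ij}$ satisfy
\begin{equation}\label{eq:marg}
 \alpha^2\sum_{i\le k}\Big|r_i-\frac{b_i}k\Big|^2
 +\beta^2\sum_{j\le m}\Big|c_j-\frac b{km}\Big|^2\le\eta^2 .
\end{equation}
If $k=1$, then $c_j=0$ for at least $m/2$ indices $j\le m$. So
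$\eta\ge\beta/\sqrt{2m}$, which suffices.

Now assume $\delta<1/(64k)$. Put $a_{ij}:=\iprod{w_{ij},b_i}$ and
$z_{ij}:=w_{ij}-a_{ij}b_i$, so that $|w_{ij}|^2=a_{ij}^2+|z_{ij}|^2$. By
\eqref{eq:marg} and Cauchy--Schwarz,
\[
 \sum_{i,j}a_{ij}=\sum_{i\le k}\iprod{r_i,b_i}\ge1-\frac{\sqrt k\,\eta}\alpha .
\]
For $j\le m$, put $I_j:=\{i\le k:w_{ij}=0\}$ and $g_j:=k^{-1/2}\sum_{i\in I_j}b_i$.
Then $|g_j|\le1$ and $\sum_{j\le m}|I_j|\ge km-p\ge km/2$. Also
$\iprod{w_{ij},g_j}=\iprod{z_{ij},g_j}$ for every $i$, because either $w_{ij}=0$ or
$b_i\perp g_j$. Hence, again by \eqref{eq:marg},
\[
 \sum_{i,j}|z_{ij}|\ge\sum_{j\le m}\iprod{c_j,g_j}
 \ge\sum_{j\le m}\frac{|I_j|}{km\sqrt k}-\frac{\sqrt m\,\eta}\beta
 \ge\frac1{2\sqrt k}-\frac{\sqrt m\,\eta}\beta .
\]
If $\eta$ were smaller than the claimed minimum, the triangle inequality in $\RR^2$
would give
\[
 \tv\nu^2\ge\Big(\sum_{i,j}a_{ij}\Big)^2+\Big(\sum_{i,j}|z_{ij}|\Big)^2
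 \ge\Big(1-\frac1{128k}\Big)^2+\frac1{16k}\ge1+\frac3{64k}>1+3\delta\ge(1+\delta)^2 ,
\]
a contradiction.
\end{proof}

Let $k_*\le\min\{\kappa,p\}$ attain the maximum in $\Psi_{1600}(p,\kappa)$. Put
$k:=\lceil k_*/128\rceil\le k_*$ and $m:=\lceil2p/k\rceil$. Either $k=1$, or
$k<k_*/64$ and so $\delta<1/(64k)$. Thus Lemma~\ref{lem:lower} applies. We have
$km\le3p$, $2k\le1600k_*$ and $2m\le6p/k\le1600p/k_*$. Since $128\sqrt2<200$ and
$4\sqrt6<200$, the lemma gives (ii). \qed

\section{Proof of Theorem~\ref{thm:sobolev}}\label{app:sobolev}

Constants in this section depend on $s$ and $d$ only. Put $a:=s/d-1/2>0$. We show that
for all sufficiently large $N$, the step of \S~\ref{sec:halving} with
\[
 \varepsilon=C_*BN^{-a-1/2},\qquad \Gamma=2\varepsilon d_0
\]
leaves at most $N/2$ active indices, provided $C_*$ is large enough. Its error is at
most $\varepsilon$ by \eqref{eq:descent}, and $\Lambda\le1$ by Lemma~\ref{lem:kkt}.
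Summing over $N=2^lp$ as in Appendix~\ref{app:three} then proves the theorem for large
$p$. For bounded $p$, take $\nu=0$ and use the Sobolev embedding $d_0\lesssim B$.

\paragraph{Local subspaces.}
Let $r$ be the dimension of the space of polynomials of degree less than $s$. Let
$|h|_{s,Q}$ be the top-order Sobolev--Slobodeckij seminorm on a cube $Q$. Its square is
superadditive over cubes with disjoint interiors. We use the Bramble--Hilbert lemma,
including fractional orders \citep{DS}, together with the Sobolev embedding and
scaling. They give a bounded linear map $\pi_Q$ from $H^s(Q)$ to these polynomials with
\[
 \sup_Q|h-\pi_Qh|\lesssim|Q|^a\,|h|_{s,Q}.
\]
For $v\in Q$, let $\Phi_v^Q\in\HH$ represent the functional $h\mapsto(\pi_Qh)(v)$.
These vectors span a space $E_Q$ of dimension at most $r$. Write
$R=\sum_ih_i\otimes b_i$ with $(b_i)$ orthonormal in $\Y_0$. Then for $v\in Q$,
\begin{equation}\label{eq:local}
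 \|\Phi_v-\Phi_v^Q\|\lesssim B|Q|^a,\qquad
 |R\Phi_v-R\Phi_v^Q|^2\lesssim|Q|^{2a}\sum_i|h_i|_{s,Q}^2 .
\end{equation}

\paragraph{A partition adapted to the residual.}
We use the stopping argument of \citet{BS}. Put
\[
 W(Q):=|Q|+(B\varepsilon)^{-2}\sum_i|h_i|_{s,Q}^2 .
\]
Since $\|R\|\le\varepsilon$, the sum of $W$ over one dyadic generation is at most $2$.
Given $M\ge1$, call a dyadic cube \emph{bad} if $|Q|^{2a}W(Q)>M^{-2a-1}$. The number of
bad cubes is at most
\[
 \sum_{l\ge0}\min\big\{2^{ld},\ 2M^{2a+1}2^{-2ald}\big\}\lesssim M .
\]
Starting from $\V$, subdivide bad cubes until none is left. This partitions $\V$ into
at most $C_1M$ cubes that are not bad. Each has $|Q|\le1/M$, because $W(Q)\ge|Q|$.

\paragraph{Halving.}
Put $n_0:=2(r^2+6r+1)$, assume $N\ge4C_1n_0$, and take $M:=N/(4C_1n_0)$. Suppose that
more than $N/2$ indices are active. Then more than $N/4$ are light, so some cube $Q$ of
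the partition contains at least $n_0$ light nodes. Apply Lemma~\ref{lem:curv} to these
nodes with $E=E_Q$, $Z=R(E_Q)$ and $m=q=r$. By \eqref{eq:local}, we may take
$\beta\lesssim BN^{-a}$ and $\zeta\lesssim B\varepsilon N^{-a-1/2}$. Therefore
\[
 \varepsilon^2\lesssim B^2N^{-2a-1}+B\varepsilon N^{-a-1/2}
 =(C_*^{-2}+C_*^{-1})\,\varepsilon^2 ,
\]
with an implied constant independent of $C_*$. This is impossible for large $C_*$. \qed

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}

\subsection{Fundamental Tools}

We use two standard inequalities \citep{BLM}. Each fails with probability at most
$e^{-t}$. First, a centered Gaussian vector $G$ in a Hilbert space satisfies
\begin{equation}\label{eq:gauss}
 \|G\|\le(1+\sqrt{2t})\,(\EE\|G\|^2)^{1/2}.
\end{equation}
Second, by the lower tail bound for sums of nonnegative variables, a fixed real
function $g$ with $|g|\le1$ satisfies
\begin{equation}\label{eq:tail}
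 \|g\|_{L^2(\PP)}^2\le2\|g\|_n^2+2t/n .
\end{equation}
By assumption (1), the features contain a $(1/n)$-net in the supremum norm with at most
$(1+2nL_\varphi r_\V)^d\le e^\ell$ elements. Put $\Delta:=\omega(m)^2/m+m\ell/n$.

\subsection{Empirical Error}

We follow the projection argument of \citet{DHL}. Condition on the inputs. Let $\HH_n$
be $\RR^n$ with the norm $\|\cdot\|_n$, put $\Phi_v:=(\varphi(x_i;v))_i$, and view
$\xi=(\xi_i)$ as an element of $\HH_n\otimes\Y$. Choose $E\subset\HH_n$ with
$\dim E\le m$ and $\sup_v\dist(\Phi_v,E)\le\omega(m)$; the width is attained in finite
dimension. For $g:=S[\widehat\mu-\mu^o]$, the near-minimality of $\widehat\mu$ gives
\[
 \|g\|_n^2\le2\iprod{\xi,g}_n+\frac{\lambda^2}n
 \le2\|\xi P_E\|\,\|g\|_n+4\lambda\sup_v|\xi P_E^\perp\Phi_v|+\frac{\lambda^2}n .
\]
For $h\in\HH_n$ we have $\EE|\xi h|^2\le\sigma^2\|h\|_n^2/n$. Hence
$\EE\|\xi P_E\|^2\le\sigma^2m/n$ and $\EE\|\xi\|^2\le\sigma^2$. Apply \eqref{eq:gauss}
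with $t=\ell$ to $\xi P_E$ and to $\xi$, and with $t=2\ell$ to $\xi P_E^\perp\Phi_v$
for each $v$ in the net. With probability at least $1-3e^{-\ell}$,
\[
 \|\xi P_E\|^2\lesssim\frac{\sigma^2m\ell}n,\qquad
 \sup_v|\xi P_E^\perp\Phi_v|\lesssim\sigma\,\omega(m)\sqrt{\frac\ell n}
 +\frac{\sigma\sqrt\ell}n .
\]
The arithmetic--geometric mean inequality and \eqref{eq:nuhat} now give
\begin{equation}\label{eq:emp}
 \|S[\widehat\nu-\mu^o]\|_n^2\lesssim\lambda^2\Psi^2+\lambda^2\Delta+\sigma^2m\ell/n .
\end{equation}

\subsection{Excess Risk}

Put $q:=1600m$. Let $\G$ be the class of \emph{scalar} models with $q$ nodes and total
variation at most $1$. Discretizing the nodes and the weights gives a $(2/n)$-net of
$\G$ in the supremum norm, contained in $\G$, with at most
$e^{q\ell}(3n)^q\le e^{2q\ell}$ elements. Apply \eqref{eq:tail} to the net with
$t=3q\ell$. With probability at least $1-e^{-\ell}$,
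\[
 \|g\|_{L^2(\PP)}^2\lesssim\|g\|_n^2+m\ell/n\qquad\text{for all }g\in\G .
\]
Apply Theorem~\ref{thm:main}(i) with $D=1$ and $\delta=0$ to the unitary kernel of
$(\PP+\PP_n)/2$. It shows that every scalar model of total variation at most $1$ is
within $O(\omega(m)/\sqrt m+1/n)$ of one element of $\G$, in both $L^2(\PP)$ and
$L^2(\PP_n)$. By homogeneity, on the same event,
\begin{equation}\label{eq:transfer}
 \|S[\nu]\|_{L^2(\PP)}^2\lesssim\|S[\nu]\|_n^2+\Delta\,\tv\nu^2
\end{equation}
for every scalar $\nu$.

Now let $\nu$ be $\Y$-valued with $\dd\nu=u\,\dd|\nu|$, and let $\nu_i$ be its
coordinates in an orthonormal basis $(b_i)$. By Cauchy--Schwarz,
\[
 \sum_i\tv{\nu_i}^2\le\tv\nu\int\sum_i\iprod{u,b_i}^2\,\dd|\nu|=\tv\nu^2 .
\]
Summing over coordinates therefore extends \eqref{eq:transfer} to $\nu$, with the same
constant. Take $\nu=\widehat\nu-\mu^o$, which has $\tv\nu\le3\lambda$, and insert
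\eqref{eq:emp}. The total failure probability is at most $4e^{-\ell}\le2/n$. \qed

\end{document}
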